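# The Price of Stationarity in Constrained Reinforcement Learning with ω-Regular Specifications

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal specifications are commonly handled by running a finite automaton alongside the environment and learning a stationary policy on the product. With ω-regular constraints this can fail, and Wagner et al. (2026) use mixtures of policies instead. We ask which specifications need mixtures, and how much is lost without them when the deterministic automaton is chosen as well as possible. For one objective and one constraint, the worst-case loss is exactly $0$, $1/4$ or $1/2$, and a topological test on the two languages decides which. For $k$ languages it is $0$, or lies in $[1/4,(1-1/k)^k]$, or lies in $[1/2,1-1/k]$, and all endpoints are attained. Hence no specification has a loss in $(0,1/4)$ or $[1/e,1/2)$. The loss is always a computable algebraic number, and we give a formula for it for recurrence specifications. It vanishes exactly when the specification can be compiled, through a deterministic automaton, into an ordinary discounted constrained MDP.

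## 1 Introduction

Reinforcement learning (RL) under constraints rests on a structural fact: a feasible discounted constrained Markov decision process (CMDP) has an optimal stationary policy (Altman, 1999). RL with an ω-regular objective rests on a similar one: stationary policies are optimal once the MDP is composed with a suitable deterministic automaton (Baier & Katoen, 2008).

These facts do not combine. Wagner et al. (2026) maximise the probability of one ω-regular language subject to a lower bound on the probability of another. They give an instance with no optimal stationary policy, and show that mixtures of two finite-memory policies suffice. Their reduction to discounted CMDPs accordingly restricts the solver to mixtures.

That counterexample concerns one specification and one state representation. A designer has a particular specification in hand and can enlarge the automaton at will. We therefore study the *price of stationarity* of a specification: the error that stationary policies incur on the worst MDP, for the best finite deterministic automaton.

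| Objective | Constraint | Kind | Price |
|---|---|---|---|
| $\mathsf F\,t$ | $\mathsf F\,c$ | aligned | $0$ |
| $\mathsf G\neg c$ | $\mathsf G\neg u$ | aligned | $0$ |
| $\mathsf F\,c\wedge\mathsf{GF}\,t$ | $\mathsf F\,c$ | aligned | $0$ |
| $\mathsf G\neg u\wedge\mathsf{GF}\,t$ | $\mathsf G\neg u$ | graded | $1/4$ |
| $\mathsf F\,t$ | $\mathsf G\neg u$ | conflicting | $1/2$ |
| $\mathsf{GF}\,t$ | $\mathsf{GF}\,c$ | conflicting | $1/2$ |

Table 1: Prices of some specifications in Linear Temporal Logic (LTL). Here $t,c,u$ are atomic propositions, $\mathsf F$ means "eventually" and $\mathsf G$ means "always".

**Contributions.**

- We divide all ω-regular specifications into three kinds and prove sharp bounds on the price of each (Theorem 3). The main step shows that a condition on *pairs* of languages keeps the price below $1/e$ for any number of constraints.
- We determine the price of every recurrence specification (Theorem 5). In general, the price is computable and takes finitely many algebraic values for each number of constraints (Theorem 8).
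- We characterise the specifications that reduce to ordinary discounted CMDPs (Theorem 9). Our reduction needs neither a restricted policy class nor a feasibility margin.

**Related Work.** Etessami et al. (2008) show that stationary policies suffice for multiple absorbing targets, whereas two recurrence objectives can require both memory and randomisation. Xuan & Wang (2026) prove that stationary policies on the automaton product suffice for a co-safe objective with a co-safe constraint. These results and those of Wagner et al. (2026) are the closest to ours. They give sufficient conditions and counterexamples. We give a necessary and sufficient condition, together with sharp losses that hold against all automata.

Brázdil et al. (2014) use randomly updated memory for multiple long-run averages. Main & Randour (2025) show that finite mixtures suffice for very general payoffs, and Delgrange et al. (2020) study the complexity of finding simple policies for a given MDP. Memory that is fixed independently of the environment is studied by Bouyer et al. (2023) for deterministic strategies.

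Our proofs adapt the counting of randomised states in CMDPs (Ross, 1989) and the uncrossing technique of combinatorial optimisation (Edmonds & Giles, 1977). The constant $(1-1/k)^k$ also occurs in the prophet inequality of Hill & Kertz (1983), which concerns a different quantity: the value of foresight for a scalar payoff.

## 2 Problem Statement

We consider finite MDPs $\mathcal M$ with an initial distribution and a labelling $\ell:S\to\Sigma:=2^{\mathcal{AP}}$. Policies may randomise and depend on the history. Stationary policies may also randomise.

A *specification* is a tuple $\mathbf L=(L_1,\dots,L_k)$ of ω-regular languages over $\Sigma$, with $k\ge2$. The *outcome* of a word $w$ is $\chi(w):=(\mathbf 1_{\{w\in L_i\}})_{i\le k}$. Vectors are ordered coordinatewise. Writing $V(\pi):=\mathbb E_\pi[\chi(\ell(\rho))]$ for the expected outcome of the run $\rho$, we study

$$\max_\pi\ V_1(\pi)\quad\text{s.t.}\quad V_i(\pi)\ge p_i\quad(2\le i\le k).\tag{C-Regular}$$

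An *instance* consists of $\mathcal M$ and the thresholds $p_i$. Feasible instances attain their optimum $\mathrm{OPT}$ (Etessami et al., 2008). A policy $\pi$ is *$\epsilon$-optimal* if $V_1(\pi)\ge\mathrm{OPT}-\epsilon$ and $V_i(\pi)\ge p_i-\epsilon$ for all $i\ge2$.

**Monitors.** A *monitor* is a finite deterministic automaton $\mathcal A=(Q,q_0,\delta)$ over $\Sigma$, with all states reachable and no acceptance condition. The product $\mathcal M\otimes\mathcal A$ moves from $(s,q)$ to $(s',\delta(q,\ell(s)))$ when $\mathcal M$ moves from $s$ to $s'$. We call its stationary policies *$\mathcal A$-stationary*.

The monitor *recognises* $\mathbf L$ if $\chi(w)$ is a function of the set of states that its run on $w$ visits infinitely often. For example, the product of deterministic Rabin automata for the $L_i$ recognises $\mathbf L$.

**The Price.** Let $\operatorname{price}(\mathbf L,\mathcal A)$ be the infimum of the $\epsilon\ge0$ for which every feasible instance has an $\epsilon$-optimal $\mathcal A$-stationary policy. Define

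$$\operatorname{price}(\mathbf L):=\inf_{\mathcal A}\ \operatorname{price}(\mathbf L,\mathcal A).$$

A monitor is fixed before the MDP and reads only labels. It does not include the initial coin of a mixture, or the agent-controlled jumps of a limit-deterministic automaton. The price measures what such devices are worth.

### 2.1 Three Kinds of Specifications

**Example 1.** Take the objective $\mathsf G\neg u\wedge\mathsf{GF}\,t$ and the constraint $\mathsf G\neg u$. In an unlabelled initial state, the agent may wait or take a fair gamble between absorbing states labelled $t$ and $u$. Stationary policies achieve only $(0,1)$ and $(1/2,1/2)$. For $p_2=3/4$ the optimum is $1/4$, so both miss by $1/4$.

A monitor that flags the first step solves this instance: gamble with probability $1/2$ at that step, and never again. That monitor in turn fails when an extra initial state is prepended.

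Whether some monitor succeeds on all MDPs depends on the outcomes that remain possible forever along a word:

$$O(w):=\bigcap_{n}\ \{\chi(w_0\cdots w_{n-1}w')\mid w'\in\Sigma^\omega\}.$$

Note that $\chi(w)\in O(w)$.

**Definition 2.** A specification is

- *aligned* if, for every $w$, the outcome $\chi(w)$ is the least or the greatest element of $O(w)$;
- *conflicting* if, for some $w$, some element of $O(w)$ is incomparable with $\chi(w)$;
- *graded* otherwise.

The kind can be tested on pairs of languages, using closure $\operatorname{cl}$ and boundary $\partial$ in the product topology on $\Sigma^\omega$ (Lemma 12). A specification is aligned iff every two languages $L_i,L_j$ agree on $\partial L_i\cap\partial L_j$. It is conflicting iff some $L_i\setminus L_j$ meets $\operatorname{cl}(L_j\setminus L_i)$.

In particular, tuples of safety languages are aligned, as are tuples of co-safety languages. Languages that are totally ordered by inclusion never conflict.

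## 3 Optimal Policies and the Price of Stationarity

Our main result relates the three kinds to the price (proof in Section 8).

**Theorem 3 (Trichotomy).** *Let $\mathbf L$ be a specification with $k$ languages.*

1. *If $\mathbf L$ is aligned, then $\operatorname{price}(\mathbf L)=0$. Moreover, for every recognising monitor $\mathcal A$, every feasible instance has an optimal $\mathcal A$-stationary policy.*
2. *If $\mathbf L$ is graded, then $1/4\le\operatorname{price}(\mathbf L)\le(1-1/k)^k<1/e$.*
3. *If $\mathbf L$ is conflicting, then $1/2\le\operatorname{price}(\mathbf L)\le1-1/k$.*

*The upper bounds hold for every recognising monitor. For every $k$, all four endpoints are attained.*

For a single constraint, both intervals shrink to points. Insisting on exact feasibility makes the loss as large as possible.

**Corollary 4.** *For $k=2$, the price is $0$, $1/4$ or $1/2$ according as $\mathbf L$ is aligned, graded or conflicting. In the last two cases, for every monitor $\mathcal A$ and $\xi\in(0,1/2)$, there is a feasible instance with $\mathrm{OPT}\ge1-2\xi$ in which every feasible $\mathcal A$-stationary policy has $V_1\le\xi$.*

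The proof isolates the one decision that a stationary policy cannot randomise: whether to stay in an end component forever. This identifies the price with a gap between randomised and deterministic stopping of a Markov chain (Proposition 15).

For a graded specification, the outcomes met along any one trajectory are totally ordered, but different trajectories may meet incomparable outcomes. We decompose the optimal randomised rule into deterministic rules and label each with a set of bad outcomes that it reaches too often. Exchanging the continuations of two rules makes these labels nested. A product inequality then gives $(1-1/k)^k$.

## 4 Exact Prices

With several constraints, the kind no longer determines the price. For *recurrence specifications*, the inclusions between the languages do. In these, $L_i$ consists of the words with infinitely many letters in a set $F_i$, where $\emptyset\ne F_i\subsetneq\Sigma$. Proofs for this section are in Section 9.

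**Theorem 5.** *Every specification satisfies*

$$\operatorname{price}(\mathbf L)\le\max_{I,\lambda,s}\ \min_{i\in I}\Big(s_i-\sum_{j\in I:\,L_j\supseteq L_i}\lambda_js_j\Big),\tag{1}$$

*where $\emptyset\neq I\subseteq\{1,\dots,k\}$, $\lambda$ is a distribution on $I$, and $s\in[0,1]^I$. Equality holds for all recurrence specifications.*

**Corollary 6.** *Suppose that the languages are partitioned into $m$ chains under inclusion, of sizes $k_1,\dots,k_m$. Let $g\in(0,1)$ solve*

$$\sum_{c=1}^m k_c\big(1-g^{1/k_c}\big)=1.$$

*Then $\operatorname{price}(\mathbf L)\le g<e^{-1/m}$. The price equals $g$ for distinct recurrence languages with no inclusions between different chains.*

**Example 7.** Strictly nested recurrence languages have price $(1-1/k)^k$, and pairwise incomparable ones have price $1-1/k$. For $(\mathsf{GF}\,t,\ \mathsf{GF}(t\vee c),\ \mathsf{GF}\,u)$, the equation is $2(1-\sqrt g)+(1-g)=1$. The price is therefore the irrational number $4-2\sqrt3$.

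The finiteness seen in Corollary 4 nevertheless persists.

**Theorem 8.** *For each $k$, the prices of specifications with $k$ languages form a finite set of algebraic numbers. The price, and a monitor attaining it, are computable from $\mathbf L$. Deciding the kind takes polynomial time for deterministic parity automata and is PSPACE-complete for LTL formulas.*

## 5 Reduction to Discounted Constrained MDPs

By an *ordinary* discounted CMDP we mean one in which all signals share a single, possibly state-dependent, discount factor, and optimisation ranges over all policies. Such a problem is a linear program over occupancy measures. If feasible, it has a stationary solution (Altman, 1999).

We use the latest appearance record of Gurevich & Harrington (1982), with discounts on separate scales as in Gimbert & Zielonka (2007). Start from a recognising monitor with $d$ states. The monitor $\mathcal R$ keeps a list of these states. At each step it moves the current state to the front and records its former position $h\in\{1,\dots,d\}$. For a state $q$ of $\mathcal R$, let $r(q)$ be the outcome associated with the set of the first $h(q)$ entries, or the zero vector if there is none.

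For $\eta\in(0,1)$ define

$$\Gamma_\eta(q):=1-\eta^{\,d+1-h(q)},\qquad J^\eta(\pi):=\mathbb E_\pi\Big[\sum_{t\ge0}\big(1-\Gamma_\eta(q_t)\big)\,r(q_t)\prod_{j<t}\Gamma_\eta(q_j)\Big].$$

For $\kappa\in(0,1]$, consider the following ordinary CMDP on $\mathcal M\otimes\mathcal R$:

$$\max_\pi\ J_1^\eta(\pi)+\kappa\sum_{i\ge2}J_i^\eta(\pi)\quad\text{s.t.}\quad J_i^\eta(\pi)\ge p_i-\kappa\quad(2\le i\le k).\tag{C-Disc}$$

**Theorem 9.**

1. *Let $\mathbf L$ be aligned. For every feasible instance and every $\kappa\in(0,1]$, there is $\eta_0>0$ such that for all $\eta<\eta_0$, Problem (C-Disc) is feasible and each of its stationary solutions is $k\kappa$-optimal for Problem (C-Regular).*
2. *Let $\mathbf L$ not be aligned. For every monitor $\mathcal A$, there is a feasible instance such that every feasible ordinary discounted CMDP on $\mathcal M\otimes\mathcal A$ has a stationary solution that is not $\epsilon$-optimal for any $\epsilon<1/4$. This holds even if its signals, thresholds and discounts are tailored to the instance.*

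The proof is in Section 10.

**Discussion.** The convergence $J^\eta\to V$ is not uniform over stationary policies, because a policy may leave a good component too slowly for the discount to detect. The added term in the objective of (C-Disc) gives every language a positive Lagrangian weight. For aligned specifications, this rules out harmful slow exits. As in Wagner et al. (2026), the required discount depends on the MDP.

## 6 Concluding Remarks

Whether constrained ω-regular RL needs more than a stationary policy on a deterministic product can be read off the specification, two languages at a time. If it does, no enlargement of the automaton brings the worst-case error below $1/4$. If it does not, ordinary discounted CMDP methods apply. We leave open an explicit list of the possible prices for $k\ge3$, and the complexity of computing the price exactly.

## References

E. Altman. *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.

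C. Baier and J.-P. Katoen. *Principles of Model Checking*. MIT Press, 2008.

P. Bouyer, Y. Oualhadj, M. Randour, and P. Vandenhove. Arena-independent finite-memory determinacy in stochastic games. *Logical Methods in Computer Science*, 19(4), 2023.

T. Brázdil, V. Brožek, K. Chatterjee, V. Forejt, and A. Kučera. Markov decision processes with multiple long-run average objectives. *Logical Methods in Computer Science*, 10(1), 2014.

F. Delgrange, J.-P. Katoen, T. Quatmann, and M. Randour. Simple strategies in multi-objective MDPs. In *TACAS*, 2020.

J. Edmonds and R. Giles. A min-max relation for submodular functions on graphs. *Annals of Discrete Mathematics*, 1:185–204, 1977.

K. Etessami, M. Kwiatkowska, M. Y. Vardi, and M. Yannakakis. Multi-objective model checking of Markov decision processes. *Logical Methods in Computer Science*, 4(4), 2008.

V. Forejt, M. Kwiatkowska, G. Norman, D. Parker, and H. Qu. Quantitative multi-objective verification for probabilistic systems. In *TACAS*, 2011.

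H. Gimbert and W. Zielonka. Limits of multi-discounted Markov decision processes. In *LICS*, 2007.

Y. Gurevich and L. Harrington. Trees, automata, and games. In *STOC*, 1982.

T. P. Hill and R. P. Kertz. Stop rule inequalities for uniformly bounded sequences of random variables. *Transactions of the American Mathematical Society*, 278:197–207, 1983.

J. C. A. Main and M. Randour. Mixing any cocktail with limited ingredients. arXiv:2502.18296, 2025.

K. W. Ross. Randomized and past-dependent policies for Markov decision processes with multiple constraints. *Operations Research*, 37(3):474–477, 1989.

A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.

D. Wagner, L. Witzman, and L. Ong. Constrained reinforcement learning beyond rewards via ω-regular specifications. 2026.

Z. Xuan and Y. Wang. Optimal constrained sc-LTL planning in MDPs via switching policies. arXiv:2608.05021, 2026.

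# Supplementary Materials

## 7 Supplementary Materials for Section 2

An *end component* (EC) is a closed, strongly connected sub-MDP with at least one action at each state. Almost surely, the state-action pairs that a run uses infinitely often form an EC $C(\rho)$ (Baier & Katoen, 2008). The maximal ECs (MECs) partition the states if each state lying in no EC is counted as a trivial MEC.

The *collapse* of an MDP has the MECs as its states. A MEC $E$ has two types of action:

- an *exit* is a state-action pair at a state of $E$ that does not belong to $E$, and it leads to the MEC of the sampled successor;
- for each EC $C\subseteq E$, the action $\mathrm{stay}_C$ ends the process.

We use two known results.

**Lemma 10** (Wagner et al., 2026, Lemmas 23, 29 and 48; see also Forejt et al., 2011)**.** *Every stationary policy of the collapse ends the process almost surely, from every state. For every policy $\pi$ of the MDP, some stationary policy of the collapse takes each $\mathrm{stay}_C$ with probability $\mathbb P_\pi[C(\rho)=C]$.*

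**Lemma 11** (Etessami et al., 2008, Thm. 3.2)**.** *If a policy reaches given sets of absorbing states with probabilities $r_1,\dots,r_m$, then some stationary policy reaches them with probabilities at least $r_1,\dots,r_m$.*

The pairwise tests of Section 2.1 follow from the next lemma.

**Lemma 12.** *$\mathbf L$ is not aligned iff $L_i\cap\operatorname{cl}(L_i^c)\cap L_j^c\cap\operatorname{cl}(L_j)\ne\emptyset$ for some $i,j$. It is conflicting iff $(L_i\setminus L_j)\cap\operatorname{cl}(L_j\setminus L_i)\ne\emptyset$ for some $i,j$.*

*Proof.* The finite sets defining $O(w)$ decrease, so they stabilise. Hence $O(w)$ meets a set $B$ of outcomes iff $w\in\operatorname{cl}(\chi^{-1}(B))$.

Now $\chi(w)$ is not least iff $\chi_i(w)=1$ and $b_i=0$ for some $i$ and some $b\in O(w)$. It is not greatest iff $\chi_j(w)=0$ and $b'_j=1$ for some $j$ and some $b'\in O(w)$. An incomparable element exists iff both hold with $b=b'$. □

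Let $\mathcal A$ recognise $\mathbf L$, and let $K$ be a strongly connected component (SCC) of $\mathcal A$. Write $\operatorname{val}(K)$ for the set of outcomes of words whose run eventually stays in $K$. Write $O(K)$ for the union of $\operatorname{val}(K')$ over all $K'$ reachable from $K$, including $K$ itself. Outcomes depend only on the states visited infinitely often, so

$$O(w)=O(K)\quad\text{whenever the run on }w\text{ eventually stays in }K.\tag{2}$$

## 8 Supplementary Materials for Section 3

### 8.1 Stopping Problems

**Definition 13.** A *stopping problem over a recognising monitor $\mathcal A$* is a finite Markov chain with initial distribution $\alpha$ and transition matrix $R$, subject to the following conditions.

- Each node is *optional* or *terminal*. The chain ends at terminal nodes, and it reaches one almost surely from every node.
- Each node $x$ carries an SCC $K(x)$ of $\mathcal A$ and an outcome $b(x)\in\operatorname{val}(K(x))$.
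- If $R(x,y)>0$, then $K(y)$ is reachable from $K(x)$.

A *stopping set* is a set $Z$ of nodes containing all terminal nodes. Let $\nu_Z$ be the law of the first node visited in $Z$, and let $\mathcal P$ be the convex hull of these laws. With $b(\nu):=\sum_x\nu(x)b(x)$, the *gap* of the problem is

$$\max_{\mu\in\mathcal P}\ \min_Z\ \max_i\ \big(b_i(\mu)-b_i(\nu_Z)\big).$$

Choosing $\mu$ to maximise $b_1$ shows that the gap is nonnegative. Let $\operatorname{gap}(\mathcal A)$ be the supremum of the gaps of all stopping problems over $\mathcal A$.

**Lemma 14.**

1. *$\mathcal P$ contains the law of the stopping node under every stopping time, including randomised and history-dependent ones. Its dimension is at most the number of optional nodes.*
2. *For every stopping problem over $\mathcal A$, there is one with at most $k-1$ optional nodes and at least as large a gap.*

*Proof.* Consider the nonnegative vectors $(\nu,c)$, with $c=0$ on terminal nodes, that satisfy

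$$\nu(x)+c(x)=\alpha(x)+\sum_yc(y)R(y,x)\qquad\text{for all }x.\tag{3}$$

They form a bounded polytope, since $R$ is transient on the optional nodes. Every stopping time gives a solution, where $c(x)$ is the expected number of times that it continues from $x$.

Call $x$ *active* if $\nu(x)+c(x)>0$. Every solution arises from the rule that stops at each active $x$ with probability $\nu(x)/(\nu(x)+c(x))$. Indeed, $\nu+c$ solves the linear system for the expected visit counts under this rule, and transience makes that solution unique.

Now add $e$ linear equations to (3) and take a vertex of the resulting polytope. The columns of its positive variables are linearly independent, and they vanish in the rows of inactive nodes. So the number of positive variables is at most the number of active nodes plus $e$. Hence at most $e$ nodes have both $\nu(x)>0$ and $c(x)>0$.

With $e=0$, every vertex comes from a stopping set. Also, (3) makes $\nu$ an affine function of $c$. This proves part 1.

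For part 2, let $\mu$ attain the gap. Add the $k-1$ equations $b_i(\nu)=b_i(\mu)$ for $i\ge2$, and take a vertex maximising $b_1(\nu)$. Then $b(\nu)\ge b(\mu)$. Observe the chain only at nodes with $\nu(x)>0$, and declare such a node terminal if $c(x)=0$.

Until it reaches a new terminal node, the chain visits only active nodes, and every active old terminal node is a new one. We therefore obtain a stopping problem over $\mathcal A$ with at most $k-1$ optional nodes. Its laws $\nu_Z$ are among those of the original problem, and their convex hull contains $\nu$ by part 1. Its gap is thus at least as large. □

### 8.2 From MDPs to Stopping Problems and Back

**Proposition 15.** *Let $\mathcal A$ recognise $\mathbf L$.*

1. *For every MDP and policy $\pi$, there is a stopping problem over $\mathcal A$ such that $V(\pi)=b(\mu)$ for some $\mu\in\mathcal P$, and every $b(\nu_Z)$ is the value of an $\mathcal A$-stationary policy.*
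2. *For every stopping problem over $\mathcal A$, there is an MDP in which the values of $\mathcal A$-stationary policies are exactly the vectors $b(\nu_Z)$.*

*Consequently, $\operatorname{price}(\mathbf L,\mathcal A)=\operatorname{gap}(\mathcal A)$.*

*Proof.* For part 1, apply Lemma 10 to $\mathcal M\otimes\mathcal A$ to obtain a stationary policy $\theta$ of the collapse. The nodes are the ECs $C$ such that $\theta$ gives positive weight to $\mathrm{stay}_C$. The monitor states occurring in $C$ lie in one SCC $K(C)$ and determine an outcome $b(C)$.

On each arrival in a MEC $E$, the chain visits the nodes inside $E$ in a fixed order. If $\theta$ gives no weight to exits at $E$, the last of these nodes is terminal. Otherwise the chain then draws an exit from $\theta$, conditioned on exits, and proceeds. MECs without nodes are passed through.

By Lemma 10, a terminal node is reached almost surely. The policy $\theta$ amounts to a randomised stopping time for this chain. So Lemma 14 gives $V(\pi)=b(\mu)$ with $\mu\in\mathcal P$.

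Fix a stopping set $Z$. Call a MEC $E$ *selected* if it contains a node of $Z$, and let $C_E$ be the first such node. Consider the following policy in the product. In an unselected MEC, it draws an exit as above, walks within the MEC to the state of that exit, and plays it. Under this policy, the first selected MEC entered is $E$ with probability $\nu_Z(C_E)$.

These probabilities sum to one. Lemma 11, with the selected MECs made absorbing, therefore gives a stationary policy with the same entrance probabilities. Inside each selected $E$, play uniformly among the actions of $C_E$ at states of $C_E$, and uniformly among the actions of $E$ elsewhere. A run that enters $E$ then has $C(\rho)=C_E$ almost surely. This stationary policy has value $b(\nu_Z)$.

For part 2, choose for each node $x$ a state $q_x\in K(x)$ and a nonempty word $v_x$ that loops at $q_x$ and whose repetition yields $b(x)$. Create an MDP state $s_x$ labelled by the first letter of $v_x$. Give it an action *stay*, which follows a fresh path spelling the rest of $v_x$ back to $s_x$.

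If $x$ is optional, add an action *go*. With probability $R(x,y)$, it follows a fresh path to $s_y$ whose labels bring the monitor to $q_y$. Such a path exists because the monitor is still in $K(x)$ after reading the label of $s_x$. Similarly, with probability $\alpha(y)$, the MDP starts on a path to $s_y$ that brings the monitor from $q_0$ to $q_y$.

The monitor is in state $q_x$ whenever the MDP is at $s_x$. So an $\mathcal A$-stationary policy either plays *stay* at $s_x$ with probability one, or almost surely plays *go* there eventually. Its value is $b(\nu_Z)$, where $Z$ consists of the nodes of the first type. Every stopping set arises in this way.

Finally, part 1 applied to an optimal $\pi$ gives $\operatorname{price}(\mathbf L,\mathcal A)\le\operatorname{gap}(\mathcal A)$. For the converse, take the MDP of part 2, let $\mu$ attain the gap, and set $p_i:=b_i(\mu)$. A mixture achieves $b(\mu)$, so the instance is feasible and $\mathrm{OPT}\ge b_1(\mu)$. Hence no $\mathcal A$-stationary policy is $\epsilon$-optimal for any $\epsilon$ below the gap. □

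For any monitor $\mathcal B$ and any recognising monitor $\mathcal A$, the product $\mathcal A\times\mathcal B$ is recognising. Every $\mathcal B$-stationary policy is also $(\mathcal A\times\mathcal B)$-stationary. It therefore suffices to prove lower bounds for recognising monitors.

### 8.3 Uncrossing

In this subsection, $\mathbf L$ is not conflicting. Fix a stopping problem. By (2), any two nodes on one trajectory have comparable outcomes.

Call a set $D$ of nodes *low* if $x\in D$ and $b(y)\le b(x)$ imply $y\in D$. Low sets are closed under union and intersection, and each set $\{x\mid b_i(x)=0\}$ is low. For low sets $D,D'$,

$$\text{no trajectory meets both }D\setminus D'\text{ and }D'\setminus D.\tag{4}$$

Otherwise, of the two nodes concerned, the one with the smaller outcome would lie in both sets.

**Lemma 16.** *For $\nu,\nu'\in\mathcal P$ and low sets $D,D'$, there are $\nu^\cap,\nu^\cup\in\mathcal P$ with*

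$$\nu^\cap+\nu^\cup=\nu+\nu',\qquad \nu^\cap(D\cap D')+\nu^\cup(D\cup D')\ge\nu(D)+\nu'(D').$$

*Proof.* By averaging, we may assume that $\nu=\nu_Z$ and $\nu'=\nu_{Z'}$. Let $\tau,\tau'$ be the hitting times of $Z,Z'$ on a common trajectory $(X_t)$. The event

$$G:=\{\tau\le\tau',\ X_\tau\in D\setminus D'\}\ \cup\ \{\tau'<\tau,\ X_{\tau'}\in D'\setminus D\}$$

is decided at time $\min(\tau,\tau')$. On $G$, let $\tau^\cup$ be the earlier of $\tau,\tau'$ and let $\tau^\cap$ be the later. Outside $G$, reverse these roles. Both are stopping times, so their laws $\nu^\cup,\nu^\cap$ lie in $\mathcal P$ by Lemma 14. These laws sum to $\nu+\nu'$.

We check the inequality on each trajectory. Suppose that $\tau\le\tau'$, the other case being symmetric, and write $x=X_\tau$ and $y=X_{\tau'}$.

- If $x\in D\setminus D'$, then $\tau^\cup$ stops at $x\in D\cup D'$ and $\tau^\cap$ stops at $y$. By (4), $y\in D'$ implies $y\in D\cap D'$.
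- Otherwise $\tau^\cap$ stops at $x$ and $\tau^\cup$ stops at $y$. Here $x\in D$ implies $x\in D\cap D'$, and $y\in D'$ implies $y\in D\cup D'$. □

**Lemma 17.** *Let $\lambda_j,s_j\in[0,1]$ satisfy $s_j\ge g+\sum_{l\le j}\lambda_ls_l$ for $1\le j\le n$, where $n\ge1$. Then $g\le\prod_j(1-\lambda_j)$.*

*Proof.* Put $H_j:=g+\sum_{l\le j}\lambda_ls_l$. Then $H_{j-1}=H_j-\lambda_js_j\le(1-\lambda_j)H_j$. The claim follows since $H_0=g$ and $H_n\le s_n\le1$. □

**Proposition 18.** *If $\mathbf L$ is not conflicting, then every stopping problem has gap at most $(1-1/k)^k$.*

*Proof.* By Lemma 14, we may assume that $\dim\mathcal P\le k-1$. Let $\mu$ attain the gap $g$.

A *labelled decomposition* is a finite family $(\lambda_j,\nu_j,D_j)$ in which $\lambda$ is a distribution, each $\nu_j$ lies in $\mathcal P$, each $D_j$ is low, and $\sum_j\lambda_j\nu_j=\mu$. Its *score* is

$$\sum_j\lambda_j\big(\nu_j(D_j)-\mu(D_j)\big).$$

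Members with equal labels can be merged. So we may index the members by the finitely many low sets, which gives a compact space of decompositions. Choose one of maximum score and, subject to this, with maximum $\sum_j\lambda_j|D_j|^2$. Discard the members of weight zero.

*The labels are nested.* Suppose that members $(\nu,D)$ and $(\nu',D')$ have incomparable labels. Move an equal positive weight from them to the members $(\nu^\cap,D\cap D')$ and $(\nu^\cup,D\cup D')$ given by Lemma 16. The result still decomposes $\mu$. Its score is no smaller, because $\mu(D\cap D')+\mu(D\cup D')=\mu(D)+\mu(D')$. But $|D\cap D'|^2+|D\cup D'|^2>|D|^2+|D'|^2$, which contradicts our choice.

*Every label witnesses the gap.* Split each $\nu_j$ into laws $\nu_Z$ with positive weights, keeping its label. The score is unchanged. For each resulting member $(\nu_Z,D)$, the label maximises $\nu_Z(D)-\mu(D)$ over all low sets, since otherwise relabelling would increase the score. Comparing with the low sets $\{x\mid b_i(x)=0\}$ gives

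$$\nu_Z(D)-\mu(D)\ \ge\ \max_i\big(b_i(\mu)-b_i(\nu_Z)\big)\ \ge\ g.\tag{5}$$

By Carathéodory's theorem, $\mu$ is a convex combination of $n\le k$ of these members. Rename them $(\nu_j,D_j)$ so that $D_1\subseteq\dots\subseteq D_n$, call the new weights $\lambda_j$, and put $s_j:=\nu_j(D_j)$. Then (5) yields

$$s_j\ \ge\ g+\mu(D_j)\ \ge\ g+\sum_{l\le j}\lambda_l\nu_l(D_j)\ \ge\ g+\sum_{l\le j}\lambda_ls_l.$$

Lemma 17 gives $g\le\prod_j(1-\lambda_j)$. Pad the weights with zeros to $k$ terms. The inequality of arithmetic and geometric means then bounds this product by $(1-1/k)^k$. □

### 8.4 Proofs of Theorem 3 and Corollary 4

*Proof of Theorem 3.* By Proposition 15, it suffices to consider stopping problems over an arbitrary recognising monitor.

Suppose that $\mathbf L$ is aligned. Let $Z^*$ consist of the terminal nodes and the nodes $x$ for which $b(x)$ is the greatest element of $O(K(x))$. Compare $Z^*$ with any stopping set $Z$ on a common trajectory.

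- If $Z^*$ stops strictly earlier, it stops at an optional node whose outcome dominates all later outcomes.
- If $Z$ stops strictly earlier, it stops at a node $x\notin Z^*$. By alignment and (2), $b(x)$ is the least element of $O(K(x))$.

Hence $b(\nu_{Z^*})\ge b(\mu)$ for all $\mu\in\mathcal P$. Applying Proposition 15(1) to an optimal policy proves part 1.

The upper bound in part 2 is Proposition 18. For the upper bound in part 3, assume by Lemma 14 that $\dim\mathcal P\le k-1$. Then every $\mu\in\mathcal P$ is a mixture of at most $k$ laws $\nu_Z$. One of them has weight at least $1/k$, and it loses at most $1-1/k$ in every coordinate.

For the lower bounds, suppose that $\mathbf L$ is not aligned. There are a word $w$ with outcome $a$, outcomes $b,b'\in O(w)$, and indices $i,j$ such that

$$a_i=1,\quad b_i=0,\qquad a_j=0,\quad b'_j=1.\tag{6}$$

By (2), there is a stopping problem that starts at an optional node with outcome $a$ and continues to terminal nodes with outcomes $b$ and $b'$, each with probability $1/2$. Let $\mu$ stop at the first node with probability $1/2$. Against $\mu$, stopping loses at least $1/4$ in coordinate $j$, and continuing loses at least $1/4$ in coordinate $i$. If $\mathbf L$ is conflicting, we may take $b=b'$, and both losses become $1/2$.

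Corollary 6 shows that the upper endpoints are attained (see Example 7). For the lower endpoints, take a graded or conflicting pair and repeat one of its languages, which changes no gap. □

*Proof of Corollary 4.* The first claim is Theorem 3 for $k=2$. For the second, change the probabilities in the stopping problem built from (6), and apply Proposition 15(2).

If $a=(1,0)$, let the chain continue to $b'$ with probability $\xi$ and to $b$ otherwise, and set $p_2=\xi^2$. Continuing with probability $\xi$ is feasible and gives $V_1\ge1-\xi$. A feasible stationary policy must continue, so it has $V_1\le\xi$.

If $a=(0,1)$, let the chain continue to $b$ with probability $\xi$ and to $b'$ otherwise. The value $y$ of continuing has $y_1\ge1-\xi$ and $y_2<1$. Set $p_2=\xi+(1-\xi)y_2$. Stopping with probability $\xi$ is feasible and gives $V_1\ge(1-\xi)^2$. Since $p_2>y_2$, a feasible stationary policy must stop, so it has $V_1=0$. □

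## 9 Supplementary Materials for Section 4

*Proof of Theorem 5.* Let $\mu$ attain the gap $g$ of a stopping problem, and write $\mu$ as a mixture of laws $\nu_Z$ with positive weights. Assign each $Z$ to an index $i$ with $b_i(\mu)-b_i(\nu_Z)\ge g$.

Let $I$ be the set of indices used. For $i\in I$, let $\lambda_i$ be the total weight assigned to $i$, and let $s_i$ be the weighted average of $1-b_i(\nu_Z)$ over the sets assigned to $i$. Then $s_i\ge g+1-b_i(\mu)$. If $L_j\supseteq L_i$, then violating $L_j$ entails violating $L_i$. Hence

$$1-b_i(\mu)\ \ge\sum_{j\in I:\,L_j\supseteq L_i}\lambda_js_j,\tag{7}$$

which proves (1).

Now let $\mathbf L$ be a recurrence specification, and let $(I,\lambda,s)$ have positive value in (1). In particular, all $s_i$ are positive. Let $a^j$ be the outcome of a word that repeats exactly the letters outside $F_j$. Then $a^j_i=0$ iff $L_i\subseteq L_j$. Repeating all letters gives the outcome $\mathbf 1$. These outcomes do not depend on prefixes, so they lie in $O(K)$ for every SCC $K$ of every recognising monitor.

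Over any such monitor, we can therefore build the following stopping problem. Arrange nodes with outcomes $a^j$, for $j\in I$, on a path in order of decreasing $s_j$, and make the last one terminal. Before each node, divert enough probability to a terminal node with outcome $\mathbf 1$ that node $j$ is reached with probability exactly $s_j$.

The vectors $b(\nu_Z)$ are precisely $\mathbf 1-s_j(\mathbf 1-a^j)$ for $j\in I$. Their mixture with weights $\lambda$ satisfies (7) with equality. So the $i$th vector loses exactly the $i$th term of (1) in coordinate $i$, and the gap is at least the minimum of these terms. □

*Proof of Corollary 6.* Let $(I,\lambda,s)$ have value $g'>0$ in (1), and let $\Lambda_c$ be the total weight on chain $c$. List the members of $I$ in that chain from the largest language to the smallest. Lemma 17 and the inequality of means give $g'\le(1-\Lambda_c/k_c)^{k_c}$. This also holds if the chain misses $I$.

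Summing the inequalities $\Lambda_c\le k_c(1-g'^{\,1/k_c})$ over $c$ shows that $g'\le g$. Moreover, $k_c(1-g^{1/k_c})<\ln(1/g)$, so $g<e^{-1/m}$.

For equality, take all indices. Give the $i$th largest language of chain $c$ the parameters $\lambda=1-g^{1/k_c}$ and $s=g^{1-i/k_c}$. The weights sum to one, and the sum in (1) telescopes to $s-g$. □

*Proof of Theorem 8.* By Lemma 14, only stopping problems with at most $k-1$ optional nodes matter. For computing a gap, terminal nodes with equal outcomes may be identified. Define the *pattern* of a problem to consist of the outcomes of its optional nodes and the supports of $\alpha$ and $R$ after this identification. For fixed $k$, there are finitely many patterns.

If a pattern occurs over $\mathcal A$, then it occurs with every choice of positive probabilities on its support. The vectors $b(\nu_Z)$ are rational functions of these probabilities. So the supremum of the gap over a pattern is first-order definable over the reals with rational coefficients. By quantifier elimination (Tarski, 1951), it is a computable algebraic number.

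Thus $\operatorname{gap}(\mathcal A)$ is the largest of these numbers among the patterns that occur over $\mathcal A$. Those patterns can be found by trying all assignments of SCCs to nodes.

It remains to find a best monitor. Extend a recognising monitor so that it also remembers the sequence of SCCs visited, and call the result $\mathcal T$. The SCCs of $\mathcal T$ form a tree under reachability.

Let $\mathcal B$ be any monitor. Working down the tree, assign to each SCC $K$ of $\mathcal T$ an SCC $K'$ of $\mathcal T\times\mathcal B$ such that:

- $K'$ projects into $K$;
- $K'$ is reachable from the SCC assigned to the parent of $K$, or from the initial state if $K$ is the root;
- no other SCC that projects into $K$ is reachable from $K'$.

To find $K'$, follow a word into $K$ and then descend through SCCs that project into $K$ for as long as possible.

A run from $K'$ whose projection stays in $K$ cannot leave $K'$. Hence $\operatorname{val}(K)\subseteq\operatorname{val}(K')$. The assignment also preserves reachability, so every stopping problem over $\mathcal T$ is one over $\mathcal T\times\mathcal B$. Therefore

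$$\operatorname{price}(\mathbf L,\mathcal B)\ge\operatorname{gap}(\mathcal T\times\mathcal B)\ge\operatorname{gap}(\mathcal T).$$

It follows that $\operatorname{price}(\mathbf L)=\operatorname{gap}(\mathcal T)$, which proves the first two claims.

For the complexity claims, we use standard facts on Büchi automata and LTL (Baier & Katoen, 2008). A Büchi automaton for a closure is obtained by deleting the states with empty language and making all others accepting. By Lemma 12, the kind is then decided by $O(k^2)$ emptiness tests on intersections of at most four Büchi automata. These automata have polynomial size for deterministic parity inputs. For LTL, they have exponential size and can be explored in polynomial space.

For hardness, let $\varphi$ be an LTL formula and let $t,c$ be fresh propositions. The pair $(\varphi\wedge\mathsf{GF}\,t,\ \varphi\wedge\mathsf{GF}\,c)$ is aligned if $\varphi$ is unsatisfiable. Otherwise, take a model of $\varphi$ in which $t$ always holds and $c$ never does. Swapping these two propositions after any prefix changes the outcome from $(1,0)$ to $(0,1)$, so the pair is conflicting. Since LTL satisfiability is PSPACE-hard, the claim follows. □

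## 10 Supplementary Materials for Section 5

Suppose that the monitor underlying $\mathcal R$ visits exactly the set $Y$ infinitely often on a word $w$. Eventually $Y$ occupies the first $|Y|$ places of the list. From then on $h\le|Y|$, with equality infinitely often. So among the states of $\mathcal R$ visited infinitely often, those with maximal $h$ satisfy $r(q)=\chi(w)$. In particular, $\mathcal R$ recognises $\mathbf L$.

We write $V(z,\pi)$ and $J^\eta(z,\pi)$ for the values from a product state $z$.

**Lemma 19.** *For every fixed stationary policy $\sigma$ of $\mathcal M\otimes\mathcal R$ and every state $z$, we have $J^\eta(z,\sigma)\to V(z,\sigma)$ as $\eta\to0$.*

*Proof.* Kill the run at each step with probability $1-\Gamma_\eta(q)$. Then $J^\eta$ is the expected value of $r$ at the moment of killing. The probability of being killed before entering a recurrent class is $O(\eta)$.

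Consider a recurrent class whose maximal position is $h$. Each visit to a state with this position kills the run with probability $\eta^{d+1-h}$, and such states recur in bounded expected time. So the expected lifetime in the class is $O(\eta^{-(d+1-h)})$.

Every other state of the class kills with probability at most $\eta^{d+2-h}$. Hence, with probability $1-O(\eta)$, the run is killed at a state of maximal position. There $r$ equals the outcome of the class. □

*Proof of Theorem 9.* For part 2, take the instance built from (6). It has no $\epsilon$-optimal $\mathcal A$-stationary policy for any $\epsilon<1/4$, whereas every feasible ordinary CMDP has a stationary solution.

For part 1, Proposition 15(1) gives an optimal policy $\bar\pi$ for (C-Regular) that is a finite mixture of $\mathcal R$-stationary policies. By Lemma 19, $J^\eta(\bar\pi)\to V(\bar\pi)$. So for small $\eta$, the policy $\bar\pi$ satisfies the constraints of (C-Disc) with margin $\kappa/2$.

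Suppose that the claim fails. Then there are $\eta_n\to0$ and stationary solutions $\sigma_n$ of (C-Disc) that are not $k\kappa$-optimal. They satisfy

$$J_1^{\eta_n}(\sigma_n)\ge J_1^{\eta_n}(\bar\pi)-(k-1)\kappa,\qquad J_i^{\eta_n}(\sigma_n)\ge p_i-\kappa\quad(i\ge2).$$

Since $k\ge2$, we obtain a contradiction by showing that $J^{\eta_n}(\sigma_n)-V(\sigma_n)\to0$ along a subsequence.

*Positive weights.* By linear programming duality, $\sigma_n$ maximises $\beta^n\cdot J^{\eta_n}$ over all policies. Here $\beta^n=(1,\kappa+y_2^n,\dots,\kappa+y_k^n)$, where the $y_i^n\ge0$ are optimal multipliers. The optimal value of (C-Disc) is at most $k$, so evaluating the Lagrangian at $\bar\pi$ gives $\sum_iy_i^n\le2k/\kappa$.

Passing to a subsequence, we may assume that $\beta^n\to\beta$, where every coordinate of $\beta$ is positive, and that all $\sigma_n$ have the same support. Let $\mathcal N$ be the sub-MDP formed by the actions in this support and the states reachable with them.

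Every state of $\mathcal N$ has positive discounted occupancy under $\sigma_n$. So every action of $\mathcal N$ attains the maximum in the Bellman equation for $\beta^n\cdot J^{\eta_n}$. Consequently, all deterministic stationary policies $\sigma$ of $\mathcal N$ have the same value $\beta^n\cdot J^{\eta_n}(z,\sigma)$ at each state $z$ of $\mathcal N$. By Lemma 19, they also have the same value $\beta\cdot V(z,\sigma)$.

*End components fix the outcome.* Let $z$ lie in an EC of $\mathcal N$, and let $K$ be the SCC of its monitor state. Some deterministic stationary policy of $\mathcal N$ makes $z$ recurrent: inside the EC, choose actions along shortest paths to $z$. Its value at $z$ is a single outcome $a\in\operatorname{val}(K)$.

By alignment, $a$ is least or greatest in $O(K)$. So for every deterministic stationary policy $\sigma$ of $\mathcal N$, the vector $V(z,\sigma)$ is comparable with $a$. It also has the same inner product with $\beta$, and $\beta$ is strictly positive. Hence $V(z,\sigma)=a$.

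For an arbitrary policy $\pi$ of $\mathcal N$, each coordinate of $J^\eta(z,\pi)$ lies between its minimum and its maximum over the finitely many deterministic stationary policies of $\mathcal N$. Therefore $J^\eta(z,\pi)\to a$ uniformly in $\pi$. By Lemma 19, it follows that $V(z,\sigma)=a$ for every stationary policy $\sigma$ of $\mathcal N$, including the randomised ones.

*Conclusion.* No policy of $\mathcal N$ can avoid the union of its ECs forever. As $\mathcal N$ is finite, this union is reached in an expected time that is bounded uniformly over policies. So under $\sigma_n$, the run is killed before reaching it with probability $O(\eta_n)$. From the state where it is reached, discounted and true values differ by $o(1)$, uniformly. Hence $J^{\eta_n}(\sigma_n)-V(\sigma_n)\to0$, as required. □
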